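# A short proof of Leonov's identity for an optimal recovery problem

Claude

*Autonomous unpublished manuscript*

**Abstract**

Leonov showed that, for the solution of the optimal recovery problem on a Hölder class of order $\beta$, the ratio of the squared $L_2$-norm to the integral equals $2\beta/(2\beta+1)$. We obtain this identity for all $\beta>0$ from a single variation, which adds to the solution a small multiple of a stretched copy of itself.

## 1. Introduction

Suppose that a regression function $f$ is observed at the points $i/n$, $i=1,\ldots,n$, with independent Gaussian errors, and is known to lie in the Hölder class

$$\Sigma(\beta,L)=\{f:\ |f^{(m)}(t)-f^{(m)}(s)|\le L|t-s|^{\beta-m}\ \text{ for all } s,t\in\mathbb R\}, \tag{1}$$

where $\beta,L>0$ and $m$ is the largest integer strictly less than $\beta$. Korostelev (1993) and Donoho (1994) found the exact asymptotics of the sup-norm minimax risk over such classes. Both the constant and the optimal kernel are determined by the solution $x_\beta$ of the extremal problem

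$$\|x\|\to\inf,\qquad x(0)=1,\qquad x\in\Sigma(\beta,1), \tag{2}$$

where $\|\cdot\|$ is the norm of $L_2(\mathbb R)$. The same function appears in regression with random design (Gaïffas (2005)) and in sharp adaptive testing (Brutsche and Riepl (2026)).

Formulas for $x_\beta$ are available for $\beta\le1$ (Korostelev (1993)) and for $\beta=2$ (Fuller (1960)). For every $\beta>0$ the support of $x_\beta$ is compact (see Leonov (1997) for $\beta>1$), so one may define

$$I_{1\beta}=\int x_\beta(t)\,dt,\qquad I_{2\beta}=\int x_\beta^2(t)\,dt .$$

The main theorem of Leonov (1999) states that $I_{2\beta}/I_{1\beta}=2\beta/(2\beta+1)$. He deduced from it that the optimal kernel $x_\beta/I_{1\beta}$ has maximal bias $1/(2\beta+1)$ over $\Sigma(\beta,1)$. His proof uses four lemmas on the bias and optimality of kernels, together with the minimax theorem of Korostelev (1996) for large deviation probabilities.

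A second route is suggested by the theory of the modulus of continuity. There, convex duality expresses the normalizing factor of the optimal kernel through the derivative of the value of the extremal problem, and renormalization shows that this value is a power function; see Donoho and Liu (1991), Donoho and Low (1992), Klemelä and Tsybakov (2001). The argument closest to ours is that of Armstrong and Kolesár (2018, Supplemental Appendix D.2). They compute the derivative of the modulus for classes which are invariant under translation in some direction, for example under adding a constant. A nonzero constant is not in $L_2(\mathbb R)$, so to use this in (2) one also has to truncate functions without leaving the Hölder class. The proof of Lemma 2 in Leonov (1999) relies on such a truncation as well.

The aim of this note is to derive the identity directly from the definition of $x_\beta$. We borrow two ideas from the works above: renormalization, and variation by a constant. Our contribution is to let $x_\beta(\delta t)$, with $\delta$ small, play the part of the constant. Its norm and its Hölder constant are known by scaling, and for a suitable $\delta$ both are negligible to first order. Kernels, duality, truncation and probability are then not needed.

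Section 2 records two rules for Hölder classes. The proof is in Section 3, and Section 4 checks the identity against the explicit solutions.

## 2. Preliminaries: sums and renormalization

Let $f\in\Sigma(\beta,L)$ and $f_1\in\Sigma(\beta,L_1)$. By the triangle inequality in (1),

$$f+f_1\in\Sigma(\beta,L+L_1). \tag{3}$$

If $a\ne0$ and $b>0$, the chain rule and a change of variables give

$$af(b\,\cdot)\in\Sigma(\beta,|a|b^\beta L),\qquad \|af(b\,\cdot)\|^2=a^2b^{-1}\|f\|^2. \tag{4}$$

## 3. Main result

**Theorem 1** (Leonov (1999)). For every $\beta>0$,

$$I_{2\beta}/I_{1\beta}=2\beta/(2\beta+1).$$

**Proof.** We drop the index $\beta$. For $0<|\varepsilon|<1$ put

$$f(t)=x(t)+\varepsilon\,x(\delta t),\qquad \delta=|\varepsilon|^{1/2}.$$

As $\varepsilon\to0$, we have $x(\delta t)\to x(0)=1$ uniformly on the support of $x$. Therefore

$$\|f\|^2=I_2+2\varepsilon\int x(t)x(\delta t)\,dt+|\varepsilon|^{3/2}I_2=I_2+2I_1\varepsilon+o(\varepsilon). \tag{5}$$

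Next, $f(0)=1+\varepsilon$, and by (3) and (4), $f\in\Sigma(\beta,L)$ with $L=1+|\varepsilon|\delta^\beta=1+o(\varepsilon)$. Take $b=[(1+\varepsilon)/L]^{1/\beta}$. By (4), the function $f(bt)/(1+\varepsilon)$ satisfies the constraints of (2), so its squared norm is at least $I_2$. This means that

$$\|f\|^2\ \ge\ (1+\varepsilon)^{2+1/\beta}L^{-1/\beta}I_2=I_2+(2+1/\beta)I_2\,\varepsilon+o(\varepsilon). \tag{6}$$

Since $\varepsilon$ may have either sign, the coefficients of $\varepsilon$ in (5) and (6) coincide: $2I_1=(2+1/\beta)I_2$. Finally, $I_2>0$ because $x$ is continuous and $x(0)=1$. □

The problem is often posed in the dual form: maximize $g(0)$ over $g\in\Sigma(\beta,1)$ with $\|g\|\le1$. Its solution is $g_\beta(t)=ax_\beta(bt)$, where $a,b>0$ are determined by $ab^\beta=1$ and $\|g_\beta\|=1$ (Donoho (1994), Section 2). This gives the second form of Leonov's identity.

**Corollary 1.** $g_\beta(0)\int g_\beta(t)\,dt=(2\beta+1)/(2\beta)$.

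**Proof.** The left-hand side equals $a^2b^{-1}I_{1\beta}$, while $a^2b^{-1}I_{2\beta}=1$ by (4). □

**Remark 1.** Compactness of the support belongs to the setting of Leonov's theorem, where it gives a meaning to $I_{1\beta}$. The argument does not depend on it. Let $x$ be any solution of (2). The first equality in (5) together with (6), taken at $\varepsilon=\pm\delta^2$, shows that

$$\lim_{\delta\downarrow0}\int x(t)x(\delta t)\,dt=\frac{2\beta+1}{2\beta}\,\|x\|^2 .$$

Moreover $|x|\le1$: if $|x(s)|>1$, then $x(s+\cdot)/x(s)$ would satisfy the constraints of (2) and have a smaller norm. By dominated convergence, the limit equals $\int x(t)\,dt$ whenever $x$ is integrable.

## 4. Some examples

The following computations serve only as checks on Theorem 1.

(a) For $0<\beta\le1$ the solution is $x_\beta(t)=(1-|t|^\beta)_+$. Hence

$$I_{1\beta}=\frac{2\beta}{\beta+1},\qquad I_{2\beta}=\frac{4\beta^2}{(\beta+1)(2\beta+1)},$$

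and the ratio is $2\beta/(2\beta+1)$.

(b) For $\beta=2$, Fuller's solution is an even quadratic spline. Its successive extrema on $[0,\infty)$ are $(-q)^k$, $k\ge0$, with $q\approx0.0586$, and $\|x_2\|^2\approx1.528$; see Leonov (1999), Section 4. The interval between the $k$-th extremum and the next has length $2q^{k/2}\sqrt{1+q}$, and the mean value of $x_2$ on it is $(-q)^k(1-q)/2$. Summing the geometric series, we get

$$\int x_2(t)\,dt=\frac{2(1-q)\sqrt{1+q}}{1+q^{3/2}}\approx1.910 .$$

The ratio $1.528/1.910$ agrees with the value $4/5$ given by Theorem 1.
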